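# LipsPM: Sharp Limits on Lipschitz-continuous Phase Reconstruction of Frequency-Modulated Tones

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lipschitz-continuous amplitude modifiers (LipsAMs) have certified constants that do not depend on the signal length. They copy the phase of their input, so their output need not be the short-time Fourier transform (STFT) of any signal. We determine the cost of repairing this with a phase branch. We consider complex-valued frequency-modulated tones in a narrow band around a generic carrier, and an STFT with a positive symmetric window, overlapping frames, and twofold zero padding. Reaching relative inconsistency $\varepsilon$ on all such tones of $J$ frames requires a Lipschitz constant of order $\min\{J,\varepsilon^{-2}\}$, and a simple architecture, LipsPM, attains this order. The obstruction is topological. On some tone, a $K$-Lipschitz phase modifier must break the coherence of adjacent frames once per $\pi\sigma K$ samples on average, where $\sigma$ is the root-mean-square duration of the window. This rate is asymptotically exact for long signals, large $K$, and narrow bands. The same order is necessary and sufficient for an explicit LipsAM whose phase branch sees the complex STFT of a real waveform. Up to a logarithm, it is also necessary for arbitrary waveform generators.

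**Index Terms**—Lipschitz constant, lower bound, phase reconstruction, short-time Fourier transform (STFT), spectrogram consistency.

## I. Introduction

Guarantees for deep neural networks (DNNs), from certified robustness to the convergence of plug-and-play algorithms, often rest on a bound for the Lipschitz constant
$$\operatorname{Lip}(f)=\sup_{\mathbf z\ne\mathbf z'}\frac{\|f(\mathbf z)-f(\mathbf z')\|}{\|\mathbf z-\mathbf z'\|},$$
where $\|\cdot\|$ is the $\ell_2$-norm. Audio signals have arbitrary duration, so a useful bound should not grow with it.

Matsumoto, Uchida, Yoshino, and Yatabe [1], extending [2], obtained such bounds for *amplitude modifiers*, which have the form $\mathcal A(|\mathbf z|)\odot\operatorname{sign}(\mathbf z)$. They characterized the Lipschitz-continuous ones and called them LipsAMs. Their architecture LipsAM-E, given by $\mathcal A(\mathbf x)=(\min(\mathcal E(\mathbf x),\mathbf x))_+$, has constant at most $\sqrt{\operatorname{Lip}(\mathcal E)^2+1}$ in every dimension.

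This theory covers one half of separate magnitude and phase processing. A new amplitude combined with the old phase is generally *inconsistent*, that is, it is not the STFT of a signal. The synthesized waveform then lacks the amplitude that the network requested. The usual remedy is to estimate the phase too [3], [4], which leads to
$$\mathcal D(\mathbf z)=\mathcal A(|\mathbf z|)\odot\mathcal P(\mathbf z),\qquad |\mathcal P(\mathbf z)|=\mathbf 1. \tag{1}$$
Can the length-independent guarantees of [1] be extended to a phase branch $\mathcal P$ that restores consistency?

The closest results concern exact phase retrieval up to a global phase. Balan and Zou [5] showed that injective magnitude measurements have a Lipschitz left inverse. Iwen, Merhi, and Perlmutter [6] proved that, for general locally supported measurements, the constant of any such inverse grows at least like the square root of the signal length. Neither result settles our question, because a phase branch need not recover the original signal. It may return any signal with nearly the right amplitude, and it may drop coherence wherever this is convenient.

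In audio synthesis, Morrison et al. [7] observed that phase is a cumulative sum of frequency, which a generator with a short receptive field cannot compute. Unstable pitch in neural vocoders is also studied in [8]. Topological obstructions to continuously selecting orbit representatives appear in [9]. Our test signals do admit a continuous exact reconstruction, so the obstruction here is quantitative. It holds for every receptive field.

In this paper, we show that the extension is impossible for exact consistency and find the trade-off for approximate consistency. All results are worst-case statements over complex-valued frequency-modulated tones. Except for the first, they assume a zero-padded STFT, a generic carrier, and a narrow band. The contributions are the following.

- A $K$-Lipschitz phase modifier that tracks the phase advance well on average must, on some tone, reverse the phase exactly at order $J/K$ frames. The constants are explicit (Theorem 4).
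- The optimal number of coherence breaks in $T$ samples is asymptotically $T/(\pi\sigma K)$. The proposed LipsPM attains it (Theorems 5 and 7).
- The optimal Lipschitz constant for inconsistency $\varepsilon$ has order $\min\{J,\varepsilon^{-2}\}$. This holds for phase reconstruction and for an explicit LipsAM-E with an arbitrary phase branch (Theorems 8 and 9).
- Any waveform generator with relative amplitude error $\varepsilon$ needs order $\min\{J,\varepsilon^{-2}/\log(2/\varepsilon)\}$, even modulo a global phase (Theorem 10). For these STFTs, this raises the square-root growth in [6] to linear growth and extends it to approximate inverses.

Sect. II fixes the setting. Sect. III gives the lower bounds, and Sect. IV the matching architecture. Sect. V treats LipsAMs and waveform generators, and Sect. VI concludes.

## II. Spectrograms, Tones, and Phase Modifiers

### A. STFT and Consistency

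The window satisfies $w_t=w_{W-1-t}>0$ for $0\le t<W$ and $\sum_tw_t^2=1$. Its duration $\sigma$ is defined by
$$\sigma^2=\sum_tw_t^2(t-\bar t)^2,\qquad \bar t=(W-1)/2.$$
The hop size is $H<W$, and there are $M\ge W$ channels. Let $\mathbf F$ be the unitary $M$-point discrete Fourier transform, with shorter vectors padded by zeros. The STFT of $\mathbf s\in\mathbb C^{(J-1)H+W}$ has frames
$$(\mathbf{Gs})_j=\mathbf F(w_ts_{jH+t})_{t=0}^{W-1}\in\mathbb C^M,\qquad 0\le j<J.$$
Put $N=JM$ and $T=JH$. The matrix $\mathbf G^{\mathsf H}\mathbf G$ is diagonal with entries in $[\min_tw_t^2,1]$.

The *inconsistency* of $\mathbf y\in\mathbb C^N$ is $\operatorname{inc}(\mathbf y)=\min_{\mathbf s}\|\mathbf y-\mathbf{Gs}\|/\|\mathbf y\|$. For two frames, let $\mu(\mathbf y_j,\mathbf y_{j+1})$ be the distance of the pair from the subspace of all pairs $((\mathbf{Gs})_0,(\mathbf{Gs})_1)$. We call $j$ a *$\delta$-break* if $\mu(\mathbf y_j,\mathbf y_{j+1})>\delta$. Each frame lies in at most two pairs, so
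$$\sum_j\mu(\mathbf y_j,\mathbf y_{j+1})^2\le2\operatorname{inc}(\mathbf y)^2\|\mathbf y\|^2. \tag{2}$$

### B. Frequency-Modulated Tones

Let $q=\lceil W/H\rceil$, $S=qH$, and $J=qP$. We divide time into *segments* of $S$ samples. Fix a carrier $\omega_0$ and a bandwidth $\Omega>0$. For $\boldsymbol\nu=(\nu_p)_{p=0}^{P-1}\in Q_\Omega=[-\Omega,\Omega]^P$, the *tone* $\mathbf s(\boldsymbol\nu)$ is
$$s_t=e^{\mathrm i\phi_t},\qquad\phi_0=0,\qquad\phi_{t+1}-\phi_t=\omega_0+\nu_{\lfloor t/S\rfloor},$$
where $\nu_P=0$. Write
$$\mathbf a(\boldsymbol\nu)=|\mathbf{Gs}(\boldsymbol\nu)|,\qquad\mathbf u_j(\boldsymbol\nu)=e^{-\mathrm i\phi_{jH}}(\mathbf{Gs}(\boldsymbol\nu))_j.$$
Every frame has unit norm, so $\|\mathbf a(\boldsymbol\nu)\|^2=J$.

**Lemma 1.** For all $\boldsymbol\nu,\boldsymbol\nu'$,
$$\|\mathbf a(\boldsymbol\nu)-\mathbf a(\boldsymbol\nu')\|\le\sigma\sqrt q\,\|\boldsymbol\nu-\boldsymbol\nu'\|,\qquad\|\mathbf u(\boldsymbol\nu)-\mathbf u(\boldsymbol\nu')\|\le W\sqrt q\,\|\boldsymbol\nu-\boldsymbol\nu'\|.$$

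*Proof.* See Appendix A. ∎

### C. Phase Modifiers

**Definition 2.** A *phase modifier* (PM) is a mapping of the form (1) with $\mathcal A=\mathrm{Id}$. A *$K$-response* is a mapping $\mathbf y:Q_\Omega\to\mathbb C^N$ such that, for all $\boldsymbol\nu,\boldsymbol\nu'$,
$$|\mathbf y(\boldsymbol\nu)|=\mathbf a(\boldsymbol\nu),\qquad\|\mathbf y(\boldsymbol\nu)-\mathbf y(\boldsymbol\nu')\|\le K\sigma\sqrt q\,\|\boldsymbol\nu-\boldsymbol\nu'\|. \tag{3}$$

The *response of a PM* $\mathcal D$ is $\mathcal D(\mathbf a(\boldsymbol\nu))$, its output on a tone whose phase has been lost. By Lemma 1, this is a $K$-response whenever $\mathcal D$ is $K$-Lipschitz. We prove the lower bounds for all $K$-responses, so they also apply to other inputs.

Let $\mathbf b(v)=|\mathbf F(w_te^{\mathrm i(\omega_0+v)t})_t|$, and let $b_m$ denote the entries of $\mathbf b(0)$.

**Assumption 3.** (A1) $M\ge2W-1$. (A2) $b_m>0$ for all $m$.

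Condition (A2) excludes only finitely many carriers modulo $2\pi$. Under (A2), a bandwidth $\Omega_0>0$ is fixed in Lemma 11. Unless stated otherwise, $\Omega_0$ and the constants $c,C>0$ depend only on the window, $H$, $M$, and $\omega_0$. No constant depends on $J$.

## III. Lipschitz Continuity Forces Phase Breaks

Coherence requires the phase to advance by about $H(\omega_0+\nu_p)$ per frame. Integrating this over a long interval amplifies slow changes of frequency, so a Lipschitz mapping must lose coherence somewhere. Varying a single parameter does not show how often, because different intervals could fail at different parameter values. We therefore give each interval its own pitch bend and use a fixed-point argument to find one tone on which many intervals fail together.

### A. Exact Phase Reversals

Our first result does not need Assumption 3. Fix a channel $m$ and write $c_j=(\mathbf{Gs}(\boldsymbol\nu))_{j,m}$. The *phase-advance error* of a response is
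$$\rho_j(\boldsymbol\nu)=\operatorname{Arg}\bigl(y_{j+1,m}\,\overline{y_{j,m}}\;\overline{c_{j+1}}\,c_j\bigr)\in(-\pi,\pi],\qquad0\le j\le J-2.$$

**Theorem 4 (Forced reversals).** Suppose $a_{j,m}(\boldsymbol\nu)\ge\beta>0$ for all $j$ and $\boldsymbol\nu\in Q_\Omega$. Consider a $K$-response for which the root mean square of $(\rho_j)_j$ is at most $H\Omega/10$ on every tone. Then some tone has $\rho_j=\pi$ for at least
$$\frac12\Bigl\lfloor\frac{J-1}\ell\Bigr\rfloor\ \text{ indices }j,\qquad\text{where }\ \ell=\Bigl\lceil\frac{2\pi(\sigma K+5W)}{\beta H}\Bigr\rceil.$$

*Proof.* See Appendix C. ∎

For example, if $\omega_0=2\pi m/M$ and $\Omega\le\pi/W$, one may take $\beta=M^{-1/2}\sum_tw_t\cos(\Omega(t-\bar t))$. Thus a Lipschitz PM that is accurate on average must make the largest possible error at a positive fraction of the frames of some long tone.

### B. The Rate of Breaks

A phase-advance error need not imply inconsistency, because different signals can share an amplitude. With zero padding, however, only finitely many phase advances are compatible with the amplitude of a pure tone. This suffices for the following bound.

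**Theorem 5 (Lower bound on the number of breaks).** Let Assumption 3 hold, and let $\Omega>0$ and $0<\eta<1$. There are $\delta,K_0>0$, depending also on $\Omega$ and $\eta$, such that every $K$-response with $K\ge K_0$ has, on some tone, at least
$$(1-\eta)\frac{T}{\pi\sigma K}-1$$
$\delta$-breaks.

*Proof.* See Appendix D. ∎

For the tight window of [1], which has length 256 and hop size 128, we have $\sigma\approx40.5$ samples. At 8 kHz, the interval $\pi\sigma K$ is about $16K$ milliseconds.

## IV. LipsPM: An Architecture Attaining the Bound

### A. Definition and Lipschitz Constant

Rotating a coefficient moves it in proportion to its amplitude. We therefore divide the learned angle by the amplitude:
$$\text{LipsPM:}\qquad(\mathcal D(\mathbf z))_n=z_n\exp\Bigl(\mathrm i\,\frac{(\mathcal L(|\mathbf z|))_n}{\max(|z_n|,\hat b_n)}\Bigr). \tag{4}$$
Here $\hat b_n>0$, and $\mathcal L:\mathbb R_+^N\to\mathbb R^N$ is clipped so that $|(\mathcal L(\mathbf x))_n|\le B\hat b_n$.

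**Proposition 6.** A LipsPM satisfies $\operatorname{Lip}(\mathcal D)\le1+B+\operatorname{Lip}(\mathcal L)$.

*Proof.* Consider one coordinate at two inputs, with numerators $l,l'$ and denominators $d,d'$. Since $|z|\le d$, $|l'|\le Bd'$, and $|d-d'|\le|z-z'|$,
$$|ze^{\mathrm il/d}-z'e^{\mathrm il'/d'}|\le|z-z'|+|z|\Bigl|\frac ld-\frac{l'}{d'}\Bigr|\le(1+B)|z-z'|+|l-l'|.$$
Now take $\ell_2$-norms. ∎

### B. Optimality

The construction integrates frequency, as a phase vocoder does, over groups of $R$ consecutive segments. The last group may be shorter. In each group we subtract the mean of the accumulated phase deviation, which gives the optimal constant.

**Theorem 7 (Matching construction).** Assume (A2) and $\Omega\le\Omega_0$. For every integer $R\ge1$, there is a LipsPM with
$$\operatorname{Lip}(\mathcal D)\le(1+C\Omega)\frac{SR}{\pi\sigma}+C \tag{5}$$
whose response equals $\mathbf{Gs}(\boldsymbol\nu)$ up to one unimodular factor per group. On every tone, it has fewer than $P/R$ $0$-breaks and inconsistency at most $2/\sqrt R$. It is exactly consistent if $R\ge P$.

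*Proof.* See Appendix E. ∎

Given $\eta>0$, take $R=\lceil\pi\sigma K/((1+\eta)S)\rceil$. If $C\Omega\le\eta/2$ and $K$ is large, this LipsPM is $K$-Lipschitz and has at most $(1+\eta)T/(\pi\sigma K)$ breaks of any size. Hence the constant $1/(\pi\sigma)$ in Theorem 5 cannot be improved.

**Theorem 8 (Optimal Lipschitz constant).** Let Assumption 3 hold, $0<\Omega\le\Omega_0$, and $0\le\varepsilon\le1$. Let $K^\star$ be the infimum of $\operatorname{Lip}(\mathcal D)$ over all PMs whose response has inconsistency at most $\varepsilon$ on every tone. Then
$$c\min\{J,\varepsilon^{-2}\}\le K^\star\le C\min\{J,\varepsilon^{-2}\},$$
where $c$ depends also on $\Omega$. The same lower bound holds for $K$ whenever some $K$-response has this accuracy.

*Proof.* For the upper bound, use Theorem 7 with $R=\min\{P,\lceil4\varepsilon^{-2}\rceil\}$.

For the lower bound, (3) and Lemma 11 give $K\ge1/(2\sqrt q)$. Apply Theorem 5 with $\eta=1/2$ and $K'=\max(K,K_0)$, which is at most a constant multiple of $K$. If $T\le4\pi\sigma K'$, then $K\ge cJ$. Otherwise, some tone has at least $T/(4\pi\sigma K')$ $\delta$-breaks. Then (2) gives $2\varepsilon^2J\ge\delta^2JH/(4\pi\sigma K')$, so $K\ge c\varepsilon^{-2}$. ∎

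## V. Consequences for LipsAMs and Waveform Generators

### A. A LipsAM Whose Phase Is Expensive to Repair

In [1], the network receives the complex STFT of a real waveform. The next example shows that access to this phase does not remove the obstruction in general. It is an artificial task, in which the LipsAM carves a tone out of a periodic signal.

**Theorem 9.** Let Assumption 3 hold, $0<\Omega\le\Omega_0$, and $L>0$. There are a LipsAM-E with $\operatorname{Lip}(\mathcal E)\le L$ and real waveforms $\mathbf r(\boldsymbol\nu)$, $\boldsymbol\nu\in Q_\Omega$, with the following properties.

1. The requested amplitude is always realizable: $\mathcal A(|\mathbf{Gr}(\boldsymbol\nu)|)=\mathbf a(\boldsymbol\nu)$.
2. For $0\le\varepsilon\le1$, consider all phase branches for which (1) has inconsistency at most $\varepsilon$ on every input $\mathbf{Gr}(\boldsymbol\nu)$. The infimum of $\operatorname{Lip}(\mathcal D)$ is $\Theta(\min\{J,\varepsilon^{-2}\})$, with constants depending also on $\Omega$ and $L$.

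*Proof.* See Appendix F. ∎

With the copied phase, this network has constant at most $\sqrt{L^2+1}$, which can be arbitrarily close to 1. With any phase that delivers its amplitude exactly, the constant grows at least linearly in the signal length.

### B. Arbitrary Waveform Generators

A neural vocoder outputs a waveform, so it is consistent by construction and errs in amplitude instead. It has more freedom than a PM, since it can let the amplitude vanish briefly. We also disregard the global phase, using $d(\mathbf s,\mathbf s')=\min_{|\lambda|=1}\|\mathbf s-\lambda\mathbf s'\|$ as in [5], [6].

**Theorem 10.** Let Assumption 3 hold, $0<\Omega\le\Omega_0$, $K\ge1$, and $0<\varepsilon\le1$. Let $f$ map tone amplitudes to complex waveforms, and suppose that, for all tone amplitudes $\mathbf a,\mathbf a'$,
$$d(f(\mathbf a),f(\mathbf a'))\le K\|\mathbf a-\mathbf a'\|,\qquad\bigl\||\mathbf Gf(\mathbf a)|-\mathbf a\bigr\|\le\varepsilon\|\mathbf a\|.$$
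Then, with $c$ depending also on $\Omega$,
$$K\ge c\min\Bigl\{J,\frac{\varepsilon^{-2}}{\log(2/\varepsilon)}\Bigr\}.$$
Conversely, such an $f$ exists with $K\le C\min\{J,\varepsilon^{-2}\}$.

*Proof.* See Appendix G. ∎

In particular, generators with a length-independent Lipschitz certificate have a positive worst-case error floor on long tones, whatever their size or training.

## VI. Conclusion

We determined how far the length-independent guarantees of LipsAM extend to phase estimation on narrow-band tones with a zero-padded STFT. Exact consistency requires a Lipschitz constant proportional to the duration. For long signals, inconsistency $\varepsilon$ requires order $\varepsilon^{-2}$. LipsPM attains both orders and the asymptotically optimal break rate $1/(\pi\sigma K)$.

The bounds are worst-case and do not predict the error on typical speech. The tones are complex-valued. The amplitude of a real tone carries some phase information through leakage from negative frequencies, and we have not treated that case. Theorem 4 is explicit, but the break size $\delta$ in Theorem 5 comes from compactness and may be very small, as may the constants derived from it. Finally, we do not know whether the logarithm in Theorem 10 is necessary.

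## Appendix A: Geometry of Tone Amplitudes

Throughout the appendices, $\Delta$ denotes the difference between the values at two parameters, and $\mathbf e=\Delta\boldsymbol\nu$, with $e_P=0$.

*Proof of Lemma 1.* Let $\psi=\Delta\phi$. For a fixed offset $t$, each segment contains at most $q$ of the points $jH+t$. Hence $\sum_j(\psi_{jH+t+1}-\psi_{jH+t})^2\le q\|\mathbf e\|^2$, and the triangle inequality gives
$$\sum_j(\psi_{jH+t}-\psi_{jH+t'})^2\le(t-t')^2q\|\mathbf e\|^2. \tag{6}$$
By Parseval's identity, $\|\Delta\mathbf u_j\|^2\le\sum_tw_t^2(\psi_{jH+t}-\psi_{jH})^2$. With (6), this proves the second claim.

The amplitude ignores a common phase, so $\|\Delta\mathbf a_j\|^2\le\sum_tw_t^2(\psi_{jH+t}-x)^2$ for every real $x$. Taking the weighted mean for $x$ gives
$$\|\Delta\mathbf a_j\|^2\le\tfrac12\sum_{t,t'}w_t^2w_{t'}^2(\psi_{jH+t}-\psi_{jH+t'})^2.$$
Sum over $j$, and use (6) and $\frac12\sum_{t,t'}w_t^2w_{t'}^2(t-t')^2=\sigma^2$. ∎

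**Lemma 11.** Assume (A2). There are $\Omega_0\in(0,1]$ and vectors $\mathbf d,\mathbf d_0,\dots,\mathbf d_{q-1}$, with $\|\mathbf d\|=\sigma$ and $\mathbf d_0=\mathbf 0$, such that the following holds on $Q_\Omega$ for $\Omega\le\Omega_0$. No entry of $\mathbf a(\boldsymbol\nu)$ vanishes, and for $0\le r<q$,
$$\Delta\mathbf a_{pq+r}=e_p\mathbf d+(e_{p+1}-e_p)\mathbf d_r+\mathbf o_{pq+r},\qquad\|\mathbf o\|\le C\Omega\|\mathbf e\|. \tag{7}$$
Moreover, $\|\Delta\mathbf a\|\ge\sigma\|\mathbf e\|/2$.

*Proof.* We have $\mathbf u_{pq+r}=\mathbf U_r(\nu_p,\nu_{p+1})$ for smooth functions $\mathbf U_r$ with $|\mathbf U_r(v,v)|=\mathbf b(v)$. Since $W\le S$, the function $\mathbf U_0$ does not depend on its second argument. By (A2), the entries of $\mathbf U_r$ are nonzero on a small square $[-\Omega_0,\Omega_0]^2$, so $|\mathbf U_r|$ is smooth there. Taylor's theorem gives (7) with $\mathbf d=\mathbf b'(0)$ and $\mathbf d_r=\partial_2|\mathbf U_r|(0,0)$.

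By the symmetry of the window, each entry of $\mathbf F(w_te^{\mathrm i(\omega_0+v)(t-\bar t)})_t$ is a fixed unimodular number times a real function of $v$. Its derivative at $0$ therefore has the same modulus as the corresponding entry of $\mathbf b'(0)$. Parseval's identity gives $\|\mathbf d\|=\sigma$.

Finally, the frames with $r=0$ give $\|\Delta\mathbf a\|\ge(\sigma-C\Omega)\|\mathbf e\|$. Decrease $\Omega_0$ so that $C\Omega_0\le\sigma/2$. ∎

## Appendix B: Test Tones and a Fixed-Point Lemma

Let $\ell\ge2$ and $n=\lfloor(J-1)/\ell\rfloor\ge1$. *Block* $k$, for $0\le k<n$, consists of the indices $k\ell+i$ with $0\le i<\ell$. For $\boldsymbol\xi\in X=[-\Omega,\Omega]^n$, define $\mathbf v=\boldsymbol\Phi\boldsymbol\xi\in\mathbb R^J$ by
$$v_{k\ell+i}=\xi_k\sin(\pi i/\ell),\qquad v_j=0\quad(j\ge n\ell).$$
These sine arches are the extremal vectors of a discrete Wirtinger inequality [10].

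Let $(\nabla\boldsymbol\theta)_j=\theta_{j+1}-\theta_j$, with last entry zero. We have $\boldsymbol\Phi^{\mathsf T}\boldsymbol\Phi=(\ell/2)\mathbf I$ and $\|\nabla^{\mathsf T}\mathbf v\|=2\sin(\frac\pi{2\ell})\|\mathbf v\|$. Thus the left inverse $\boldsymbol\Phi^+=(2/\ell)\boldsymbol\Phi^{\mathsf T}$ satisfies
$$\|\boldsymbol\Phi^+\|_{\rm op}=\sqrt{2/\ell},\qquad\|\boldsymbol\Phi^+\nabla\|_{\rm op}\le\frac\pi\ell\sqrt{2/\ell},\qquad\|\boldsymbol\Phi^+\mathbf h\|_\infty\le2\|\mathbf h\|_\infty. \tag{8}$$

The *test tone* of $\boldsymbol\xi$ is given by $\nu_p=q^{-1}\sum_{r<q}v_{pq+r}$. It lies in $Q_\Omega$ and satisfies
$$\sqrt q\,\|\Delta\boldsymbol\nu\|\le\|\Delta\mathbf v\|. \tag{9}$$
It also varies slowly:
$$|v_{j+1}-v_j|\le\frac{\pi\Omega}\ell,\qquad|\nu_{\lfloor j/q\rfloor}-v_j|\le\frac{(q-1)\pi\Omega}{2\ell},\qquad\|\mathbf a_j-\mathbf b(v_j)\|\le\frac{2\pi qW\Omega}\ell. \tag{10}$$
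The last bound holds because the frequency within frame $j$ differs from $\omega_0+v_j$ by at most $2q\pi\Omega/\ell$.

**Lemma 12 (Simultaneous slips).** Let $\boldsymbol\theta,\mathbf h:X\to\mathbb R^J$ be continuous, let $\Gamma\subset\mathbb R$ be countable, and let $0\le\kappa<1$ and $\alpha>0$. Suppose that, on $X$,
$$\|\boldsymbol\theta(\boldsymbol\xi)-\boldsymbol\theta(\mathbf 0)\|\le\frac{\kappa H\ell}\pi\|\boldsymbol\Phi\boldsymbol\xi\|,\qquad\sum_{j<n\ell}h_j(\boldsymbol\xi)^2\le\alpha^2n\ell.$$
Put $\boldsymbol\gamma=H\mathbf v+\mathbf h-\nabla\boldsymbol\theta$. Then, at some $\boldsymbol\xi^\star\in X$, the number of indices $j<n\ell$ with $\gamma_j\notin\Gamma$ is at least
$$\Bigl(1-\frac{3\alpha^2}{(1-\kappa)^2H^2\Omega^2}\Bigr)n.$$

*Proof.* If $\gamma_j\in\Gamma$ throughout block $k$, then $(\boldsymbol\Phi^+\boldsymbol\gamma)_k$ belongs to a fixed countable set $\Gamma'$. The complement of $\Gamma'$ is dense, so we can choose $\mathbf t\in(\mathbb R\setminus\Gamma')^n$ with
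$$\|\mathbf t+\boldsymbol\Phi^+\nabla\boldsymbol\theta(\mathbf 0)\|\le(\sqrt3-\sqrt2)\,\alpha\sqrt n.$$
Let $\Pi$ clip each coordinate to $[-\Omega,\Omega]$. By Brouwer's theorem, the continuous self-map of $X$
$$\boldsymbol\xi\mapsto\Pi\Bigl(\boldsymbol\xi-\frac{\boldsymbol\Phi^+\boldsymbol\gamma-\mathbf t}H\Bigr)=\Pi\Bigl(\frac{\mathbf t+\boldsymbol\Phi^+\nabla\boldsymbol\theta-\boldsymbol\Phi^+\mathbf h}H\Bigr)$$
has a fixed point $\boldsymbol\xi^\star$. The matrix $\boldsymbol\Phi^+$ ignores the entries $j\ge n\ell$, so (8) gives
$$\|\boldsymbol\Phi^+\mathbf h\|\le\alpha\sqrt{2n},\qquad\|\boldsymbol\Phi^+\nabla(\boldsymbol\theta(\boldsymbol\xi)-\boldsymbol\theta(\mathbf 0))\|\le\kappa H\|\boldsymbol\xi\|.$$
Clipping does not increase the norm. Therefore $(1-\kappa)\|\boldsymbol\xi^\star\|\le\alpha\sqrt{3n}/H$, and at most $3\alpha^2n/((1-\kappa)H\Omega)^2$ coordinates of $\boldsymbol\xi^\star$ equal $\pm\Omega$.

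At every other coordinate $k$, clipping is inactive, so $(\boldsymbol\Phi^+\boldsymbol\gamma)_k=t_k\notin\Gamma'$. Each such block contains an index with $\gamma_j\notin\Gamma$. ∎

## Appendix C: Proof of Theorem 4

We may assume $n\ge1$. Restrict the response to the test tones. Since $X$ is convex, the nonvanishing function $y_{j,m}\overline{u_{j,m}}$ has a continuous argument $\theta_j$ on $X$.

Along a Lipschitz path, the argument of a number of modulus at least $\beta$ moves at most $1/\beta$ times as fast as the number itself. Integrating from $\mathbf 0$ to $\boldsymbol\xi$ and using (3), Lemma 1, and (9), we obtain
$$\|\boldsymbol\theta(\boldsymbol\xi)-\boldsymbol\theta(\mathbf 0)\|\le\frac{\sigma K+W}\beta\|\mathbf v\|\le\frac{H\ell}{2\pi}\|\mathbf v\|.$$
By the definition of $\mathbf u_j$,
$$\rho_j\equiv(\nabla\boldsymbol\theta)_j-H(\omega_0+\nu_{\lfloor j/q\rfloor})\pmod{2\pi}. \tag{11}$$

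For $0<\tau<\pi$, choose a continuous $2\pi$-periodic function $\chi$ with $|\chi(\rho)|\le|\rho|$, and with $\chi(\rho)=\rho$ for $|\rho|\le\pi-\tau$. Set
$$h_j=\chi(\rho_j)+H(\nu_{\lfloor j/q\rfloor}-v_j)\quad(j<n\ell),$$
and $h_j=0$ otherwise. We have $J-1\le2n\ell$, and $\ell\ge10\pi(q-1)$ because $\beta\le1$. By the hypothesis and (10), the root mean square of $(h_j)_{j<n\ell}$ is at most $(\sqrt2/10+1/20)H\Omega<H\Omega/5$.

If $|\rho_j|\le\pi-\tau$, then (11) gives $\gamma_j\in\Gamma:=-H\omega_0+2\pi\mathbb Z$. Lemma 12 with $\kappa=1/2$ and $\alpha=H\Omega/5$ thus yields a test tone with $|\rho_j|>\pi-\tau$ at $13n/25$ or more indices.

Let $\tau\to0$ along a sequence on which this index set is constant and $\boldsymbol\xi^\star$ converges. Each $e^{\mathrm i\rho_j}$ is continuous in $\boldsymbol\xi$, so the limit tone has $\rho_j=\pi$ at all these indices. ∎

## Appendix D: Proof of Theorem 5

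Let $\mathbf T_v=\mathbf F\operatorname{diag}(e^{-\mathrm ivt})_{t=0}^{M-1}\mathbf F^{\mathsf H}$. This unitary matrix demodulates a frame, and $\|\mathbf T_v-\mathbf T_{v'}\|_{\rm op}\le M|v-v'|$. The next lemma uses the classical finiteness of the ambiguities in one-dimensional phase retrieval (see, e.g., [11]).

**Lemma 13 (Phase locking).** Let Assumption 3 hold and $\alpha>0$. There are $\delta\in(0,1)$, a countable set $\Gamma$, and a function $\mathfrak h:\mathbb C^M\times\mathbb C^M\times\mathbb R^2\to[-\alpha,\alpha]$ with the following properties. The function $\mathfrak h$ is Lipschitz on bounded sets and is unchanged when both frames are multiplied by the same unimodular number. Whenever $|v|,|v'|\le\Omega_0$ and
$$\max\bigl\{|v-v'|,\ \||\mathbf y|-\mathbf b(v)\|,\ \||\mathbf y'|-\mathbf b(v')\|,\ \mu(\mathbf y,\mathbf y')\bigr\}\le\delta, \tag{12}$$
the $m$th entries of $\mathbf T_v\mathbf y$ and $\mathbf T_{v'}\mathbf y'$ have modulus at least $b_m/2$, and any arguments $\vartheta_m,\vartheta_m'$ of these entries satisfy
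$$Hv+\mathfrak h(\mathbf y,\mathbf y',v,v')-\sum_mb_m^2(\vartheta_m'-\vartheta_m)\in\Gamma. \tag{13}$$

*Proof.* Define
$$\zeta_m=b_m^{-2}\,(\mathbf T_{v'}\mathbf y')_m\,\overline{(\mathbf T_v\mathbf y)_m}\,e^{-\mathrm iHv}.$$

First suppose that the maximum in (12) is zero, and put $\omega=\omega_0+v$. Then $\mathbf y=\mathbf F(f_te^{\mathrm i\omega t})_t$ and $\mathbf y'=\mathbf F(f_t'e^{\mathrm i\omega t})_t$ for some $\mathbf f,\mathbf f'\in\mathbb C^W$. Write $f(z)=\sum_tf_tz^t$, and define $w(z)$ likewise. On the unit circle, $|f|^2-|w|^2$ is a trigonometric polynomial of degree at most $W-1$ with $M\ge2W-1$ zeros. It vanishes identically, so
$$f(z)\,\overline{f(1/\bar z)}=w(z)\,w(1/z).$$
In particular, $f_{W-1}\bar f_0=w_{W-1}w_0\ne0$, and the zeros of $f$ lie in a fixed finite set. Since $\|\mathbf f\|=1$, we have $\mathbf f=\lambda\mathbf g$, where $|\lambda|=1$ and $\mathbf g$ belongs to a finite set depending only on the window. Likewise $\mathbf f'=\lambda'\mathbf g'$, with $g_0'\ne0$.

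Both frames contain sample $H$ of the underlying signal, so $f_He^{\mathrm i\omega H}/w_H=f_0'/w_0$. Hence
$$\lambda'\bar\lambda\,e^{-\mathrm iHv}=e^{\mathrm iH\omega_0}\,\frac{w_0g_H}{w_Hg_0'}.$$
Moreover, $\mathbf T_v\mathbf y=\lambda\mathbf F(g_te^{\mathrm i\omega_0t})_t$ has entries of modulus $b_m$, and similarly for $\mathbf y'$. Thus every $\zeta_m$ lies in a finite subset $\Xi$ of the unit circle that does not depend on $v$.

For a small $\tau>0$, choose a Lipschitz function $\chi:\mathbb C\to[-\alpha,\alpha]$ that equals $\operatorname{Arg}(\zeta/\zeta^\circ)$ on the disc of radius $\tau$ around each $\zeta^\circ\in\Xi$. Set $\mathfrak h=\sum_mb_m^2\chi(\zeta_m)$.

The tuples satisfying (12) form compact sets that shrink to the exact case as $\delta\to0$. For small $\delta$, therefore, every $\zeta_m$ lies in one of the discs, and the modulus bounds hold. In that case,
$$Hv+\chi(\zeta_m)-(\vartheta_m'-\vartheta_m)\in-\operatorname{Arg}\Xi+2\pi\mathbb Z.$$
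Summing with the weights $b_m^2$, whose total is 1, proves (13). ∎

*Proof of Theorem 5.* Let $\eta'=\eta/4$. Decreasing $\Omega$ only restricts the set of tones, so we may take $\Omega\le\Omega_0$ as small as needed.

On the test tones, put $\tilde{\mathbf y}_j=\mathbf T_{v_j}\mathbf y_j$. Then $\||\tilde{\mathbf y}_j|-\mathbf b(0)\|\le(M+W)\Omega$, and hence $|\tilde y_{j,m}|\ge(1-C\Omega)b_m>0$. Choose continuous arguments $\vartheta_{j,m}$ of $\tilde y_{j,m}$ on $X$, and set $\theta_j=\sum_mb_m^2\vartheta_{j,m}$. Almost everywhere along a line segment in $X$, the Cauchy–Schwarz inequality gives
$$\dot\theta_j^2\le\sum_mb_m^2\dot\vartheta_{j,m}^2\le(1-C\Omega)^{-2}\|\dot{\tilde{\mathbf y}}_j\|^2.$$
By (3) and (9), $\|\Delta\tilde{\mathbf y}\|\le(\sigma K+M)\|\Delta\mathbf v\|$. Fixing $\Omega$ small and $K_0$ large, we obtain
$$\|\boldsymbol\theta(\boldsymbol\xi)-\boldsymbol\theta(\mathbf 0)\|\le\frac{\sigma K+M}{1-C\Omega}\|\mathbf v\|\le\frac{\sigma K}{1-\eta'}\|\mathbf v\|.$$

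Choose $\kappa$, $\ell$, and $\alpha$ by
$$\kappa=1-\eta',\qquad\ell=\Bigl\lceil\frac{\pi\sigma K}{(1-\eta')^2H}\Bigr\rceil,\qquad3\alpha^2=\eta'^3H^2\Omega^2.$$
Take $\delta,\Gamma,\mathfrak h$ from Lemma 13. They do not depend on $K$ or $J$. Enlarge $K_0$ so that $2\le\ell\le\pi\sigma K/((1-\eta')^3H)$ and all bounds in (10) are at most $\delta$. If $n=0$, then $J\le\ell$ and the claimed bound is nonpositive, so assume $n\ge1$.

Set $h_j=\mathfrak h(\mathbf y_j,\mathbf y_{j+1},v_j,v_{j+1})$ for $j<n\ell$, and $h_j=0$ otherwise. If $j<n\ell$ is not a $\delta$-break, then (12) holds, and so $\gamma_j\in\Gamma$. By Lemma 12, the number of $\delta$-breaks on some test tone is at least
$$(1-\eta')n\ge(1-\eta')\Bigl(\frac J\ell-1\Bigr)\ge(1-\eta')^4\frac T{\pi\sigma K}-1.$$
Since $(1-\eta')^4\ge1-\eta$, the theorem follows. ∎

## Appendix E: Proof of Theorem 7

Let $(\boldsymbol\Sigma\boldsymbol\nu)_p$ be the partial sum $\sum_{p'<p}\nu_{p'}$ minus its mean over the group containing $p$. The discrete Wirtinger inequality [10] states that a vector $\mathbf x\in\mathbb R^R$ of mean zero satisfies $\sum_p(x_{p+1}-x_p)^2\ge4\sin^2(\frac\pi{2R})\|\mathbf x\|^2$. Applying it in each group gives
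$$\|\boldsymbol\Sigma\|_{\rm op}\le\frac1{2\sin(\pi/(2R))}\le\frac R\pi+1.$$

We first bound $\boldsymbol\Sigma\mathbf e$ in terms of $\Delta\mathbf a$. Let $f_p^{(r)}=\langle\Delta\mathbf a_{pq+r},\mathbf d\rangle/\sigma^2$. Since $\sum_r\|\mathbf f^{(r)}\|^2\le\|\Delta\mathbf a\|^2/\sigma^2$, some $r$ satisfies $\sqrt q\,\|\mathbf f^{(r)}\|\le\|\Delta\mathbf a\|/\sigma$. By (7),
$$f_p^{(r)}=e_p+c_r(e_{p+1}-e_p)+o_p',\qquad|c_r|\le C,\qquad\|\mathbf o'\|\le C\Omega\|\mathbf e\|.$$
The middle term telescopes: $\boldsymbol\Sigma$ maps $(e_{p+1}-e_p)_p$ to $\mathbf e$ minus its group means, which has norm at most $\|\mathbf e\|$. Using also $\|\mathbf e\|\le2\|\Delta\mathbf a\|/\sigma$, we find
$$\sqrt q\,\|\boldsymbol\Sigma\mathbf e\|\le\Bigl((1+C\Omega)\frac R{\pi\sigma}+C\Bigr)\|\Delta\mathbf a\|. \tag{14}$$

Let $\tau_{r,m}$ be a smooth argument of the $m$th entry of $\mathbf U_r$ from Appendix A. For $j=pq+r$, define
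$$\Theta_{j,m}(\boldsymbol\nu)=(jH\omega_0\bmod2\pi)+S(\boldsymbol\Sigma\boldsymbol\nu)_p+rH\nu_p+\tau_{r,m}(\nu_p,\nu_{p+1}).$$
This is the phase of $\mathbf{Gs}(\boldsymbol\nu)$ up to one additive constant per group, and $|\Theta_{j,m}|\le B:=SR\Omega+C$.

Put $\hat b_{j,m}=b_m+W\Omega$, so that $\mathbf a(\boldsymbol\nu)\le\hat{\mathbf b}$ and $\|\hat{\mathbf b}_j\|\le1+C\Omega$. By Lemma 11, $\mathbf a$ is injective on $Q_\Omega$. We can thus define $\mathcal L(\mathbf a(\boldsymbol\nu))=\hat{\mathbf b}\odot\boldsymbol\Theta(\boldsymbol\nu)$, which satisfies
$$\|\Delta\mathcal L\|\le(1+C\Omega)S\sqrt q\,\|\boldsymbol\Sigma\mathbf e\|+C\|\mathbf e\|.$$
By (14), its Lipschitz constant on the set of tone amplitudes obeys a bound of the form (5).

Kirszbraun's theorem [12, 2.10.43] extends a Lipschitz map from any subset of a Euclidean space into another Euclidean space without increasing its constant. Extend $\mathcal L$ to $\mathbb R_+^N$ and clip it to $[-B\hat{\mathbf b},B\hat{\mathbf b}]$. Proposition 6 now gives (5), since $1+B$ is absorbed by enlarging $C$. The response of (4) is $\mathbf a(\boldsymbol\nu)\odot e^{\mathrm i\boldsymbol\Theta(\boldsymbol\nu)}$, as claimed.

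Breaks can occur only at the $\lceil P/R\rceil-1<P/R$ boundaries between groups. Multiply the samples of $\mathbf s(\boldsymbol\nu)$ in each group by that group's factor, assigning trailing samples to the last group. The STFT of this signal differs from the response in at most $q$ frames per boundary, and by at most 2 in each. Hence $\operatorname{inc}^2\le4q(\lceil P/R\rceil-1)/J$. This is at most $4/R$, and it is zero if $R\ge P$. ∎

## Appendix F: Proof of Theorem 9

The STFT coefficients of a real $S$-periodic signal are given by $qM$ nonzero linear functionals of one period. We can therefore fix such a signal $\mathbf p$ with no vanishing coefficient. Let $p_*=|(\mathbf{Gp})_{0,0}|$ and $\lambda=\sigma\sqrt q/(Lp_*)$, and define
$$r_t(\boldsymbol\nu)=(A+\lambda\nu_{\lfloor t/S\rfloor})\,p_t.$$
Choose $A>\lambda\Omega$, independently of $J$, so large that every entry of $|\mathbf{Gr}(\boldsymbol\nu)|$ is at least 1.

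Frame $kq$ lies inside segment $k$, so $|(\mathbf{Gr}(\boldsymbol\nu))_{kq,0}|=(A+\lambda\nu_k)p_*$. Let $\hat\nu_k(\mathbf x)$ be $(x_{kq,0}/p_*-A)/\lambda$ clipped to $[-\Omega,\Omega]$, and put $\mathcal E(\mathbf x)=\mathbf a(\hat{\boldsymbol\nu}(\mathbf x))$. Lemma 1 gives $\operatorname{Lip}(\mathcal E)\le L$. Moreover,
$$\mathcal E(|\mathbf{Gr}(\boldsymbol\nu)|)=\mathbf a(\boldsymbol\nu)\le\mathbf 1\le|\mathbf{Gr}(\boldsymbol\nu)|,$$
which proves the first property.

The map $\boldsymbol\nu\mapsto\mathbf{Gr}(\boldsymbol\nu)$ has a Lipschitz constant independent of $J$. Hence, if (1) is $K$-Lipschitz, then $\mathcal D(\mathbf{Gr}(\boldsymbol\nu))$ is a $C_LK$-response for a constant $C_L$ depending also on $L$. Theorem 8 gives the lower bound.

For the upper bound, apply the PM of Theorem 8 to the nonnegative vector $\mathcal A(|\mathbf z|)$. The composition has the form (1), and its constant is at most $\sqrt{L^2+1}$ times that of the PM. ∎

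## Appendix G: Proof of Theorem 10

For the upper bound, take $f=\mathbf G^+\circ\mathcal D$, where $\mathcal D$ comes from Theorem 8 and $\mathbf G^+$ is the pseudoinverse. It suffices to note that $\|\mathbf G^+\|_{\rm op}\le1/\min_tw_t$ and $\||\mathbf{GG}^+\mathbf y|-|\mathbf y|\|\le\operatorname{inc}(\mathbf y)\|\mathbf y\|$.

For the lower bound, coefficients may vanish, so continuous arguments need not exist on $X$. We replace Lemma 12 by a volume estimate. Constants in this proof may depend on $\Omega$.

Take $\delta$ and $\mathfrak h$ from Lemma 13 with $\alpha=H\Omega/4$. Let $\ell=\lceil C_1K\rceil$, where $C_1\ge2$ is large enough that all bounds in (10) are less than $\delta/2$. We enlarge $C_1$ once more below. If $J\le\ell$, the claim holds. Otherwise $n\ge J/(2\ell)$.

*Step 1: A map that cannot shrink volume too much.* For the test tone of $\boldsymbol\xi$, obtain $\mathbf y(\boldsymbol\xi)$ from $\mathbf Gf(\mathbf a)$ by projecting each frame onto the ball of radius 2. The projection is nonexpansive and commutes with a global phase. Since $\|\mathbf G\|_{\rm op}\le1$, Lemma 1 and (9) give
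$$d(\mathbf y(\boldsymbol\xi),\mathbf y(\boldsymbol\xi'))\le K\sigma\sqrt{\ell/2}\,\|\boldsymbol\xi-\boldsymbol\xi'\|. \tag{15}$$
Define $\mathbf h$ as in Appendix D, and put
$$\Psi(\boldsymbol\xi)=\boldsymbol\xi+H^{-1}\boldsymbol\Phi^+\mathbf h(\boldsymbol\xi).$$
The vector $\mathbf h$ does not depend on the global phase. Hence (8) and (15) give $\operatorname{Lip}(\Psi)\le C_2K$ for some $C_2\ge1$, and $\|\Psi(\boldsymbol\xi)-\boldsymbol\xi\|_\infty\le\Omega/2$.

For $\mathbf t\in X/2$, the map $\boldsymbol\xi\mapsto\mathbf t+\boldsymbol\xi-\Psi(\boldsymbol\xi)$ sends $X$ into itself. Brouwer's theorem thus gives $\Psi(X)\supset X/2$. A Lipschitz map is differentiable almost everywhere and satisfies $\operatorname{vol}\Psi(X)\le\int_X|\det\mathbf J_\Psi|$, where $\mathbf J_\Psi$ is its Jacobian [12, 3.1.6 and 3.2.3]. So there is an interior point of differentiability $\boldsymbol\xi^\star$ with
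$$|\det\mathbf J_\Psi(\boldsymbol\xi^\star)|\ge2^{-n}. \tag{16}$$

*Step 2: Accurate blocks give short rows.* Call block $k$ *good* if, at $\boldsymbol\xi^\star$, every frame $j$ of $\mathbf Gf(\mathbf a)$ with $k\ell\le j\le(k+1)\ell$ has amplitude error less than $\delta/2$. The projection leaves these frames unchanged. Adjacent ones have $\mu=0$, so (12) holds strictly.

On a small ball around $(\mathbf y(\boldsymbol\xi^\star),\mathbf v(\boldsymbol\xi^\star))$, we can therefore choose smooth arguments $\vartheta_{j,m}$ of $(\mathbf T_{v_j}\mathbf y_j)_m$ for all these frames. By the modulus bound in Lemma 13, $\theta_j=\sum_mb_m^2\vartheta_{j,m}$ is a $C$-Lipschitz function of $(\mathbf y_j,v_j)$. For $j$ in a good block, $Hv_j+h_j-(\nabla\boldsymbol\theta)_j$ is continuous on the ball and takes countably many values, so it is constant.

For $\boldsymbol\xi$ near $\boldsymbol\xi^\star$, rotate $\mathbf y(\boldsymbol\xi)$ by the global phase that brings it closest to $\mathbf y(\boldsymbol\xi^\star)$. By (15), the rotated point lies in the ball. Set $\theta_j=0$ on the remaining frames. For every good $k$, (8) and (15) give
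$$|\Delta\Psi_k|=H^{-1}|(\boldsymbol\Phi^+\nabla\Delta\boldsymbol\theta)_k|\le\frac{CK}\ell\|\Delta\boldsymbol\xi\|\le\frac14\|\Delta\boldsymbol\xi\|.$$
Here $C$ does not depend on $C_1$, and we take $C_1\ge4C$.

*Step 3: Counting.* Suppose $n'$ blocks are not good. The rows of $\mathbf J_\Psi(\boldsymbol\xi^\star)$ have norm at most $1/4$ for good blocks, and at most $C_2K$ otherwise. Hadamard's inequality and (16) give $2^{-n}\le4^{-(n-n')}(C_2K)^{n'}$, that is,
$$n'\ge\frac{n\log2}{\log(4C_2K)}.$$
Each of these blocks has a frame with amplitude error at least $\delta/2$, and each frame is counted at most twice. Hence $\varepsilon^2J\ge n'\delta^2/8$. Since $n\ge J/(2\ell)$, we conclude that
$$K\log(4C_2K)\ge c\,\varepsilon^{-2}.$$
Either $K\ge\varepsilon^{-2}$ or $\log(4C_2K)\le C\log(2/\varepsilon)$. The claimed bound follows in both cases. ∎
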